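\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\paren}[1]{\left(#1\right)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{A Short Solution of the Missing Mass Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berend and Kontorovich bounded the expected missing mass and described the
distributions on $n$ points that maximize it. We give short, self-contained
proofs of both theorems. The single phase transition follows from Jensen's
inequality. The uniqueness and the location of the maximizer follow from one
polynomial with two sign changes. The argument also places the transition at
sample size $n+\sqrt{2n}+O(1)$.
\end{abstract}

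\section{Introduction}

\subsection{Background}

Take $t\ge1$ independent observations from a distribution $P=(p_i)$ on a
countable set. The {\em missing mass} $U_t$ is the combined probability of the
points that never appear. Its mean is
\[
\E U_t=\sum_i f(p_i),\qquad f(z)=z(1-z)^t .
\]
How large can this be on a set of $n$ points? \citet{BK} showed that the
uniform distribution is extremal until $t$ is about $n+\sqrt{2n}$. After that,
it is best to keep $n-1$ atoms just above $1/(t+1)$, where $f$ peaks, and to
put the remaining mass on the last atom. The aim of this note is a simpler
proof of their result.

\subsection{Related work}

The study of the missing mass goes back to \citet{Good}. Further bounds on its
mean were given by R.~Boppana, as reported in \citet[Remark~2]{BK}, and by
\citet{DGP}. \citet{BKZ} study the mean under an entropy constraint, and
\citet{Skorski} finds asymptotic maximizers of a similar shape for the
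variance. The only earlier proof of the extremal theorem that we know is the
original one. We refer throughout to its arXiv version.

That proof reduces the problem to one variable by a bordered Hessian. It
confines the light atoms to $(1/(t+1),1/t)$ by a chain of estimates, and it
obtains the threshold by bounding a derivative in $t$ on that interval.
Uniqueness rests on a count of critical points whose calculation is omitted.
Two asymptotic expansions then locate the threshold.

We need neither the confinement nor the derivative in $t$. We view $\E U_t$ as
the $t$-th moment of a random variable that is constant under the uniform
distribution, so Lyapunov's moment inequality gives the threshold at once. A
change of variable (Lemma~\ref{lem:poly}) lets us count the critical points by
inspection, and it supplies the one estimate on the maximizer that is needed
afterwards. Three terms of the binomial theorem replace one of the two
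expansions, and they work for every $n$.

Several ingredients are borrowed. From \citet{BK} we keep the reduction to one
variable, the test distribution with light atoms $1/t$, and the idea of
bounding the contribution of each light atom by $\max f$. The exchange argument
of Lemma~\ref{lem:shape} is the folklore ``$n-1$ equal values'' principle for
functions with one inflection point; see \citet{Cirtoaje} for a related method.
In Theorem~\ref{thm:UB}, the concave majorant is a standard device, and
integration against a counting function follows \citet{Karlin} and \citet{DGP}.

\section{Main results}

The two theorems below are Theorems~1 and~5 of \citet{BK}, slightly sharpened.
Their proofs are independent of each other. The first uses the
{\em plateau length}
\[
\ell(P)=\sup_{0<\alpha<1}\bigl|\{i:\alpha/2\le p_i<\alpha\}\bigr| .
\]

\begin{thm}
\label{thm:UB}
Let $t\ge1$.
\begin{itemize}
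\item[(i)] Every distribution on $n$ points satisfies $\E U_t\le e^{-t/n}$ if
$t\le n$, and $\E U_t\le n/(et)$ if $t>n$.
\item[(ii)] Every distribution $P$ on $\N$ satisfies $\E U_t\le 2\ell(P)/t$.
\end{itemize}
\end{thm}

For the second and principal theorem, regard $\E U_t$ as a function $F_t(\p)$
of the probability vector $\p=(p_1,\ldots,p_n)$. Vectors that differ by a
permutation are identified, and coordinates are listed in nondecreasing order.

\begin{thm}
\label{thm:extreme}
Let $n\ge2$.
\begin{itemize}
\item[(i)] If $\p^*$ is a local maximum of $F_t$, then
$p_1^*=\cdots=p_{n-1}^*\le p_n^*$.
\item[(ii)] There is an integer $\tau=\tau(n)>n$ with the following
properties.
\begin{itemize}
\item[(a)] If $t<\tau$, the uniform distribution is the only global maximum.
\item[(b)] If $t>\tau$, there is exactly one global maximum, and it satisfies
$p_1^*=\cdots=p_{n-1}^*<p_n^*$.
\end{itemize}
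\item[(iii)] We have $\tau<n+\sqrt{2n}+1$ for all $n$, and
$\tau>n+\sqrt{2n}-2$ for all large $n$. In particular,
$\tau=n+\sqrt{2n}\,(1+o(1))$.
\item[(iv)] If $t\ge n+\sqrt{2n}$, the global maximum satisfies
\[
0<p_1^*-\frac1{t+1}<e^{-(t-n)/2}\le e^{-\sqrt{n/2}} .
\]
\end{itemize}
\end{thm}

\begin{rem}
In the original, (iv) is stated for $p_2^*$. For $n\ge3$ this equals $p_1^*$.
For $n=2$ the light atom $p_1^*$ must be meant, since $p_2^*\ge1/2$ violates
the bound once $t\ge7$. As in the original, a tie at $t=\tau$ is not ruled out.
\end{rem}

\section{Proofs}

Beyond calculus we use Jensen's inequality and Descartes' rule of signs. The
latter says that a nonzero real polynomial has no more positive zeros than
there are sign changes in its sequence of nonzero coefficients.

Write $m=n-1$ and $k=t-m$. The uniform distribution gives $F_t=(m/n)^t$. We
describe a probability vector $(x,\ldots,x,y)$ by its scaled excesses over the
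peak of $f$:
\begin{equation}
\label{eq:ab}
a=(t+1)x-1,\qquad b=(t+1)y-1,\qquad\text{so that}\qquad ma+b=k .
\end{equation}

\begin{lem}
\label{lem:shape}
A nonuniform local maximum of $F_t$ has the form $(x,\ldots,x,y)$ with
$0<a\le1<b<t$. In particular, it can exist only if $k>1$, that is, if $t>n$.
\end{lem}

\begin{proof}
We have
\[
f'(z)=\bigl(1-(t+1)z\bigr)(1-z)^{t-1},\qquad
f''(z)=t\bigl((t+1)z-2\bigr)(1-z)^{t-2}.
\]
Thus $f$ is strictly concave to the left of $c=2/(t+1)$ and strictly convex to
its right. At a local maximum, moving mass from $i$ to $j$ shows that
$f'(p_j)\le f'(p_i)$ whenever $p_i>0$. Since $f'(0)=1>f'(z)$ for $0<z\le1$, no
coordinate vanishes, and so all the $f'(p_i)$ are equal.

By strict concavity, the coordinates in $(0,c]$ coincide. At most one
coordinate lies in $(c,1)$, because pulling two such coordinates slightly apart
would increase $F_t$. A nonuniform local maximum is therefore $(x,\ldots,x,y)$
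with $x\le c<y<1$. Finally, $f'(x)=f'(y)<0$ gives $x>1/(t+1)$.
\end{proof}

\begin{lem}
\label{lem:poly}
There is at most one nonuniform local maximum of $F_t$. It satisfies $b>k/2$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:shape} we may assume $t>n$, and each such maximum is a local
maximum of the polynomial $G(x)=mf(x)+f(y)$ on $0<x<1/n$, where $y=1-mx$. Use
the variable
\[
r=\frac{1-y}{1-x}=\frac{mx}{1-x}=\frac{t-b}{t-a},
\]
which lies in $(0,1)$ and has $dr/dx>0$. Then
\begin{equation}
\label{eq:G'}
G'(x)=m\bigl(f'(x)-f'(y)\bigr)=m(1-x)^{t-1}\bigl(br^{t-1}-a\bigr).
\end{equation}
The linear equations $t-b=r(t-a)$ and $ma+b=k$ give
\[
(m+r)a=k-t(1-r),\qquad (m+r)b=kr+mt(1-r).
\]
Hence $(m+r)(br^{t-1}-a)=(1-r)Q(r)$, where
\[
Q(r)=t\,(1+mr^{t-1})-k\,(1+r+\cdots+r^{t-1}).
\]
So $G'(x)$ is $Q(r)$ times a smooth positive factor.

The coefficients of $Q$ are $m,-k,\ldots,-k,tm-k$. By Descartes' rule, $G$ has
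at most two critical points in $(0,1/n)$. Two local maxima would have a third
critical point between them, so there is at most one.

At that maximum $Q(r)=0$ and $Q'(r)\le0$, whence
\[
0\ge 2rQ'(r)-(t-1)Q(r)
=t(t-1)\bigl(mr^{t-1}-1\bigr)+k\sum_{j=0}^{t-1}(t-1-2j)\,r^j .
\]
Pairing $j$ with $t-1-j$ shows that the last sum is positive. Thus
$mr^{t-1}<1$, and (\ref{eq:G'}) gives $ma=mbr^{t-1}<b$. Since $ma+b=k$, it
follows that $b>k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
\leavevmode
\begin{itemize}
\item[(i)]
Let $g(z)=ze^{-tz}$ for $0\le z\le1/t$ and $g(z)=1/(et)$ for $z>1/t$. Then $g$
is concave and $f(z)\le ze^{-tz}\le g(z)$. Jensen's inequality gives
$\E U_t\le n\,g(1/n)$, which is the stated bound in both cases.

\item[(ii)]
A point mass has $U_t=0$, and every other distribution has $\ell(P)\ge1$. In
the latter case the count $N(u)=|\{i:u\le p_i<2u\}|$ is at most $\ell(P)$ for
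$0<u<1/2$ by definition, and at most $1\le\ell(P)$ for $u>1/2$. Therefore
\[
\E U_t\le\sum_i p_ie^{-tp_i}
\le\sum_i 2\int_{p_i/2}^{p_i}e^{-tu}\,du
=2\int_0^\infty N(u)e^{-tu}\,du\le\frac{2\ell(P)}t .\qedhere
\]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
\leavevmode
\begin{itemize}
\item[(i)]
This is contained in Lemma~\ref{lem:shape}.

\item[(ii)]
Global maxima exist by compactness. We first show that
\begin{equation}
\label{eq:beaten}
\text{for $t\ge n+\sqrt{2n}$, every global maximum is nonuniform.}
\end{equation}
Put $h=t-n$. Since $h^2\ge2n$ and $(t-1)/t\ge m/n$, the binomial theorem gives
\[
\paren{\frac{1-1/t}{m/n}}^t=\paren{1+\frac h{mt}}^t
\ge1+\frac hm+\frac{t-1}{t}\cdot\frac{h^2}{2m^2}
\ge1+\frac{h+1}m=\frac tm .
\]
So the distribution with $m$ atoms of mass $1/t$ and one of mass $1-m/t$ has
$F_t>mf(1/t)\ge(m/n)^t$. This proves (\ref{eq:beaten}).

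We may thus define $\tau$ as the least positive integer for which $F_\tau$ has
a nonuniform global maximum $\p$. Then (a) holds by definition, and $\tau>n$ by
Lemma~\ref{lem:shape}. Let $Z=1-p_I$, where the index $I$ is drawn from $\p$.
By the same lemma, $Z$ is not constant. For $t>\tau$, the strict form of
Jensen's inequality yields
\[
F_t(\p)=\E Z^t>(\E Z^\tau)^{t/\tau}=F_\tau(\p)^{t/\tau}\ge(m/n)^t .
\]
Every global maximum of $F_t$ is therefore nonuniform, and the two lemmas
give~(b).

\item[(iii)]
The upper bound follows from (\ref{eq:beaten}). For the lower bound, take
$t=m+k$ with $k=\lfloor\sqrt{2n}\rfloor-1\ge1$, so that
\begin{equation}
\label{eq:k}
2m\ge k^2+2k-1 .
\end{equation}
Suppose that $\tau\le t$. Then $F_t$ has a nonuniform global maximum
$(x,\ldots,x,y)$. By Lemma~\ref{lem:poly},
$f(y)\le(1-y)^t\le(1-b/t)^t\le e^{-k/2}$. Also $f(x)\le f(1/(t+1))$, so
\[
\paren{\frac mn}^t\le\frac m{t+1}\paren{\frac t{t+1}}^t+e^{-k/2}.
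\]
Multiplying by $\frac{t+1}m(n/m)^t$, which is bounded as $n\to\infty$, we get
\begin{align*}
1+\frac{k+1}m
&\le\paren{1+\frac k{m(t+1)}}^t+O(e^{-k/2})
\le e^{k/m}+O(e^{-k/2})\\
&=1+\frac km+\frac{k^2}{2m^2}+\frac{k^3}{6m^3}+O(m^{-2}).
\end{align*}
As $k^2\le2m$, this gives $2m\le k^2+\frac23k+O(1)$, which contradicts
(\ref{eq:k}) for large $n$. For such $n$ we conclude that
$\tau\ge t+1>n+\sqrt{2n}-2$.

\item[(iv)]
By (\ref{eq:beaten}) and the two lemmas, the global maximum is unique and has
$0<a\le1$ and $b>k/2\ge1$. The derivative (\ref{eq:G'}) vanishes there, and
$ue^{1-u}$ decreases for $u\ge1$. Hence
\[
a=b\paren{\frac{t-b}{t-a}}^{t-1}
\le b\paren{1-\frac{b-1}{t-1}}^{t-1}
\le be^{1-b}\le\frac k2\,e^{1-k/2}<ke^{-(t-n)/2},
\]
where the last step uses $k=t-n+1$ and $\sqrt e<2$. Since
$p_1^*-1/(t+1)=a/(t+1)$ and $k<t+1$, the claim follows.\qedhere
\end{itemize}
\end{proof}

\begin{thebibliography}{9}

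\bibitem[Berend and Kontorovich(2012)]{BK}
D.~Berend and A.~Kontorovich.
The missing mass problem.
{\em Statistics \& Probability Letters}, 82(6):1102--1110, 2012.
arXiv:1111.2328.

\bibitem[Berend et~al.(2017)]{BKZ}
D.~Berend, A.~Kontorovich, and G.~Zagdanski.
The expected missing mass under an entropy constraint.
{\em Entropy}, 19(7):315, 2017.

\bibitem[C\^{\i}rtoaje(2007)]{Cirtoaje}
V.~C\^{\i}rtoaje.
The equal variable method.
{\em Journal of Inequalities in Pure and Applied Mathematics}, 8(1),
Article~15, 2007.

\bibitem[Decrouez et~al.(2016)]{DGP}
G.~Decrouez, M.~Grabchak, and Q.~Paris.
Finite sample properties of the mean occupancy counts and probabilities.
arXiv:1601.06537, 2016.

\bibitem[Good(1953)]{Good}
I.~J. Good.
The population frequencies of species and the estimation of population
parameters.
{\em Biometrika}, 40:237--264, 1953.

\bibitem[Karlin(1967)]{Karlin}
S.~Karlin.
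Central limit theorems for certain infinite urn schemes.
{\em Journal of Mathematics and Mechanics}, 17:373--401, 1967.

\bibitem[Skorski(2021)]{Skorski}
M.~Skorski.
On missing mass variance.
arXiv:2104.07028, 2021.

\end{thebibliography}

\end{document}
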